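\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A One-Stage Proof of the Privacy-Resolution Bound for Noisy Twenty Questions Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Zhou (2026) gave a second-order achievability bound for noisy twenty questions estimation with an eavesdropper, by joining a three-phase feedback code to sorted posterior matching. We give a short proof that uses one stage, one reliability parameter, Ville's inequality and Wald's identity. The resulting bound does not depend on the privacy level and has no iterated-logarithm term. The original statement needs a condition on its parameters. We prove it under a condition that, for query-independent noise, is also necessary. Like the original proof, ours confirms tentative estimates over a hidden feedback link. For two classes of channels we also remove that link.
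\end{abstract}

\section{Introduction}

In the twenty questions game of R\'enyi~\cite{renyi} and Ulam~\cite{ulam}, a questioner locates a target from unreliable answers to yes/no queries. Adapting the queries to earlier answers shortens the search, but it can also show an observer where the target is. Tsitsiklis, Xu and Xu~\cite{txx} and Xu, Xu and Yang~\cite{xxy} quantified the cost of preventing this. Sun and Zhou~\cite{sz} treated query-dependent noise. Their main result~\cite[Theorem~2]{sz}, restated in \eqref{sz} below, is a second-order bound on the resolution achievable at a given privacy level.

Their proof has two stages. The first finds a coarse interval with the code of Yavas and Tan~\cite{yt}, which has three phases and four thresholds. The second refines the estimate by sorted posterior matching, repeated in every coarse interval. Its length is bounded by a theorem of Chiu and Javidi~\cite{cj}, proved by a drift analysis of the posterior. The stages are then balanced through an implicit equation.

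We replace all of this by one rule: \emph{test a cell whenever its score first reaches one of the levels $\log M+1,\log M+2,\ldots$, and abandon the test when its log-likelihood ratio falls to $-1$.} Here $M$ is the number of cells. All wrong cells together earn less than one test on average, and such a test has bounded mean length. The true cell needs fewer than two tests on average. Neither kind of mistake has to be made rare, so there is nothing to balance. The whole proof is in Appendices~A and~B, and it cites no coding or search theorem.

Two points about the statement need care. First, the bound of~\cite{sz} is false if its parameters are unrestricted. Appendix~C shows that, for query-independent noise, we prove it in exactly the range where it is true. Second, the proof in~\cite{sz} uses a feedback link that must be hidden from the eavesdropper, and so does our proof for general channels. Appendix~D removes the link for two classes of channels, one of which contains the noisy example of~\cite{sz}. The main proof does not depend on these two appendices.

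The ingredients have a long history. Information-density thresholds and stopping at time zero come from Polyanskiy, Poor and Verd\'u~\cite{ppv}. Confirmation phases are due to Burnashev~\cite{bur} and Yamamoto and Itoh~\cite{yi}, and were used in search by Kaspi, Shayevitz and Javidi~\cite{ksj}. The closest schemes are those of Yavas and Tan~\cite{yt}, with one sequential confirmation, and Chen, Yavas and Kostina~\cite{cyk}, with finitely many of fixed length. In channel coding, posterior-based schemes already attain a bounded remainder for binary asymmetric channels~\cite{ypaw} and binary-input symmetric channels~\cite{ypm}. Our contribution is the rule above and its short analysis.

\section{Problem Formulation}

\subsection*{Notation}
Logarithms are natural, $[M]=\{1,\ldots,M\}$ and $x^+=\max\{x,0\}$. We write $|\calA|$ for Lebesgue measure and $D(\cdot\|\cdot)$ for Kullback--Leibler divergence. Asymptotics refer to $N\to\infty$. Implied constants depend only on the channel and on $\eps$.

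\subsection{Estimation with an Eavesdropper}

The target is $S\in[0,1]$. Given a query $\calA\subseteq[0,1]$, the oracle sends the bit $\mathbf 1\{S\in\calA\}$ through a memoryless channel $P_{Y|X}^{h(|\calA|)}$ with finite output alphabet. Let $C>0$ be the maximum over $p$ of the mutual information of $P_{Y|X}^{h(p)}$ with input $\mathrm{Bern}(p)$. Fix a maximizer $p\in(0,1)$ and put
\begin{gather*}
P_x=P^{h(p)}_{Y|X=x},\qquad Q=(1-p)P_0+pP_1,\\
\Ct=\max_{x,x'}D(P_x\|P_{x'}),\qquad \kappa=C/\Ct .
\end{gather*}
Let $(x_\rA,x_\rR)$ attain $\Ct$, with output laws $P_\rA,P_\rR$. We allow $\Ct=\infty$, in which case $\kappa=0$. Convexity gives $C\le 2p(1-p)\Ct$, so $\kappa\le1/2$.

Following~\cite[Appendix~A]{sz}, the questioner has a feedback link to the oracle, over which it can send stop signals and name a tentative interval. The oracle responds to a named interval by repeating $x_\rA$ if it contains $S$, and $x_\rR$ otherwise, through $P^{h(p)}_{Y|X}$. Each such symbol counts as a query.

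The eavesdropper sees the query sets, with non-adaptive queries published as a list in advance. It sees neither the responses nor the link, including the stop signals. This is implicit in~\cite{sz}, where the link carries the very index that is to be protected.

\subsection{Definition of Private Query Procedure}

\begin{definition}
A randomized procedure with stopping time $\tau$ and estimate $\hat S$ is $(N,L,\delta,\eps)$-private if
\begin{itemize}
\item for every density of $S$, we have $\E[\tau]\le N$ and $\Pr\{|\hat S-S|>\delta\}\le\eps$;
\item for uniform $S$, every estimate $\tilde S$ formed by the eavesdropper and every $k\in[\lceil L/2\rceil]$,
\begin{equation}
\Pr\Big\{|\tilde S-S|\le\frac{2k-1}{2L}\Big\}\le\frac{2k-1}{L}.\label{priv}
\end{equation}
\end{itemize}
The infimum of the achievable $\delta$ is $\delta^*(N,L,\eps)$.
\end{definition}

In~\cite{sz}, \eqref{priv} carries a supremum over densities. No procedure meets that requirement against all eavesdroppers, since a constant guess succeeds under a concentrated prior. We therefore use the uniform prior, as in the Bayesian setting of~\cite{xxy}. In our main procedure the eavesdropper's view is independent of $S$ under \emph{every} prior, which gives \eqref{priv} for all $L$ at once.

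\section{Main Results}

\subsection{Preliminaries}

We use two classical facts.
\begin{itemize}
\item \emph{Ville's inequality}~\cite{ville}. A nonnegative supermartingale that starts at $1$ ever reaches $e^t$ with probability at most $e^{-t}$. This applies to $e^{Z_n}$ when $Z_n$ is a random walk from $0$ with $\E[e^{Z_1}]\le1$.
\item \emph{Wald's bound}. Let $Z_n$ be a random walk from $0$ with finite mean increment $\mu>0$. If $T$ is a stopping time and $Z_{\min\{n,T\}}\le t$ for all $n$, then $\E[T]\le t/\mu$. This follows from Wald's identity~\cite{wald} at time $\min\{n,T\}$ by letting $n\to\infty$.
\end{itemize}
For outputs with $Q(y)>0$, define
\[
\imath(x;y)=\log\frac{P_x(y)}{Q(y)},\qquad
\Lambda(y)=\log\frac{P_\rA(y)}{P_\rR(y)} .
\]
Note that $\imath(x;y)\le b:=-\log\min\{p,1-p\}$.

\subsection{A One-Stage Private Query Procedure}

Fix $M\ge2$ and $a>0$, and divide $[0,1]$ into $M$ equal cells.

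\emph{Queries.} The queries are independent and drawn in advance. To draw one, put the cells in uniformly random order and take the first $m=\lfloor pM\rfloor$ of them. View the next cell as a circle, and add a uniformly placed arc that covers a fraction $pM-m$ of it. The query has size exactly $p$ and contains each point with probability $p$.

\emph{Scores.} Cell $w$ has score $Z_n(w)$ after $n$ queries, with $Z_0(w)=0$. After a response $y$, the cell in position $v$ gains $g_v(y)-\log\frac{M}{M-1}$, where
\[
g_v(y)=\begin{cases}\imath(1;y),&v\le m,\\ 0,&v=m+1,\\ \imath(0;y),&v>m+1.\end{cases}
\]

\emph{Tests.} For each cell $w$ and integer $r\ge1$, one test of $w$ is triggered when $Z_n(w)$ first reaches or exceeds $\log M+r$. Triggered tests are run one after another before the next query. In a test, the questioner names $w$ and sums $\Lambda$ over the outputs, starting from $0$. It accepts when the sum is at least $a$ and rejects when the sum is at most $-1$. Tests do not change the scores. At the first acceptance, the procedure stops and returns the center of the accepted cell.

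\subsection{Results and Discussions}

\begin{theorem}\label{t1}
There is a constant $K$, depending only on the channel, with the following property. Suppose that $C_M:=C-\frac{b+1}{M-1}>0$, and put
\begin{equation}
\bar N=\frac{\log M+b+2}{C_M}+\frac{a}{\Ct}+K.\label{nbar}
\end{equation}
Then the procedure above is $(\bar N,L,\frac1{2M},e^{-a})$-private for every $L$.
\end{theorem}

\begin{theorem}\label{t2}
For every $\eps\in(0,1)$, uniformly in $L\ge2$,
\begin{equation}
-\log\delta^*(N,L,\eps)\ge\frac{CN}{1-\eps}-\kappa\log N-O(1).\label{main}
\end{equation}
\end{theorem}

For comparison, \cite[Theorem~2]{sz} states that
\begin{align}
-\log\delta^*(N,L,\eps)&\ge\frac{CN}{1-\eps}-\Delta-O(1),\label{sz}\\
\Delta&:=\kappa\log\frac{N_1}{\eps'}+\log\log N_1.\nonumber
\end{align}
Here $\eps'$ is the error allowed in the second stage, and $N_1$ is the larger solution of $\log L=CN_1-\kappa\log N_1-\log\log N_1$. Theorem~\ref{t2} gives \eqref{sz} whenever
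\begin{equation}
\Delta\ge\kappa\log N-O(1).\label{cond}
\end{equation}
Since $N_1$ is bounded away from $1$, this covers every $L$ with $\eps'=O(N_1/N)$. It covers all parameters when $\Ct=\infty$.

No condition is printed in~\cite{sz}. However, the last step of the derivation there drops a term of order $N(\eps'+1/N_1)$. That term is bounded only if $\eps'=O(1/N)$ and $N_1=\Omega(N)$, which is a special case of \eqref{cond}. In that case $\Delta\ge2\kappa\log N+\log\log N-O(1)$, so \eqref{main} is strictly stronger. The next result shows that \eqref{cond} cannot be relaxed in a statement about all channels.

\begin{proposition}\label{p1}
If $h$ is constant and $\Ct<\infty$, then
\[
-\log\delta^*(N,L,\eps)=\frac{CN}{1-\eps}-\kappa\log N+O(1)
\]
for $\eps\in(0,1)$. Hence, for these channels, \eqref{sz} holds if and only if \eqref{cond} holds. In particular, \eqref{sz} fails for fixed $L$ and $\eps'$.
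\end{proposition}

Yavas~\cite{yconv} proved the corresponding converse for feedback codes with remainder $o(\log N)$, which already implies the last sentence. Appendix~C supplies the bounded remainder needed for the equivalence.

We now turn to the link. It is used in~\cite{sz} to name one interval of length $1/L$. We use it to name intervals of length $1/M$, fewer than three times on average. One hidden element of $[L]$ is nevertheless enough, provided the oracle will use it as a key. The questioner sends a uniform $J\in[L]$, and the oracle acts as if the target were $S+J/L$ modulo $1$. All later link traffic may then be public, by the criterion at the start of Appendix~D. For this variant, round $M\ge L$ down to a multiple of $L$, at a cost of at most $\log2$. In the following cases no link is needed.

\begin{proposition}\label{p2}
Fix $\eps\in(0,1)$. Suppose there is no link, and the eavesdropper sees $\tau$ and every query posed.
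\begin{enumerate}
\item[(i)] If some $P^{h(q)}_{Y|X}$ with $0<q<1$ has Shannon capacity greater than $C$, then \eqref{main} and \eqref{sz} hold for all $L$ and $\eps'$.
\item[(ii)] Suppose $p=1/2$, $h$ is constant on $(0,1/2]$, and $P_1(y)=P_0(\bar y)$ for an involution $y\mapsto\bar y$. Then \eqref{main} holds whenever $\log L\le\frac{CN}{1-\eps}-2\log N$.
\end{enumerate}
\end{proposition}

The theorem of~\cite{cj} used in~\cite{sz} concerns binary symmetric channels with nondecreasing crossover probability $h<1/2$. Each of these falls under (i) or (ii). Indeed, if (i) fails, then $\mathrm{Bern}(p)$ achieves the capacity of $P^{h(p)}_{Y|X}$, so $p=1/2$, and no smaller query has less noise. The example $h(p)=0.1+0.3p$ of~\cite{sz} falls under (i).

Finally, Theorem~\ref{t1} takes the place of the intermediate bound \cite[Theorem~1]{sz}, whose exact constants we do not reproduce. It recovers the first-stage part of that bound up to an additive constant. In the notation of~\cite{sz}, that stage has error bound $e^{-a}:=(L-1)(e^{-\lambda_1-a_\rA}+e^{-\lambda_2})$. When $a>0$, its length bound is at least $\log(L-1)/C+a/\Ct$: use the terms in $\lambda_1$ and $a_\rA$ if $\lambda_1\ge\log(L-1)$, and those in $\lambda_1$ and $\lambda_2$ otherwise. Up to a constant, this is \eqref{nbar} with $M$ a large fixed multiple of $L$.

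\section{Conclusion}

Repeated tests with a fixed rejection threshold give the bound of~\cite{sz} in one stage, with the sharper loss $\kappa\log N+O(1)$. This loss is exact for query-independent noise with $\Ct<\infty$. We have not shown that the hidden link can be removed outside the cases of Proposition~\ref{p2}.

\appendix

\subsection{Proof of the Non-Asymptotic Bound (Theorem~\ref{t1})}

The list of queries is independent of $S$, so \eqref{priv} holds. Fix $S=s$ and let $W$ be its cell. For the analysis, let the queries and scores run forever. Draw the test outputs in advance, independently of the scores. Each pair $(w,r)$ with $w\ne W$ gets its own i.i.d.\ $P_\rR$ sequence. The successive tests of $W$ read consecutive segments of one i.i.d.\ $P_\rA$ sequence.

\subsubsection{Scores}
Each score is a random walk with increments at most $b$. Let $R_u$ be the law of the response when $W$ is in position $u$. Since $s$ is queried with probability $p$, we have $\frac1M\sum_uR_u=Q$. Also $\sum_yQ(y)e^{g_v(y)}=1$ for each $v$. The positions of $W$ and of a cell $w\ne W$ form a uniform pair of distinct indices. Hence
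\begin{equation}
\E[e^{Z_1(w)}]=\frac1{M^2}\sum_{u\ne v}\sum_yR_u(y)e^{g_v(y)}\le1,\label{wrong}
\end{equation}
because including the terms $u=v$ gives exactly $1$.

For the true cell, put $D_x=D(P_x\|Q)\in[0,b]$. Then
\begin{equation}
\E[Z_1(W)]=\tfrac mMD_1+\tfrac{M-m-1}MD_0-\log\tfrac M{M-1}\ge C_M.\label{true}
\end{equation}
Indeed, $C=pD_1+(1-p)D_0$, the two weights fall short of $p$ and $1-p$ by $1/M$ in total, and $\log\frac M{M-1}\le\frac1{M-1}$.

\subsubsection{Error Probability}
By \eqref{wrong} and Ville's inequality, the expected number of tests ever triggered by wrong cells is at most
\begin{equation}
(M-1)\sum_{r\ge1}e^{-\log M-r}<1.\label{count}
\end{equation}
Under $P_\rR$ we have $\E[e^{\Lambda}]\le1$, so each of these tests accepts with probability at most $e^{-a}$. The error probability is therefore at most $e^{-a}$.

\subsubsection{Average Stopping Time}
Let $G$ be the index of the first test of $W$ that accepts. The procedure has stopped by the end of that test. We bound three contributions to $\tau$.

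\emph{Queries.} Under $P_\rA$ we have $\E[e^{-\Lambda}]\le1$, so a test of $W$ rejects with probability at most $1/e$. It ends almost surely, since its drift is positive. Thus $G$ is geometric with $\E[G]<2$, and it is independent of the scores. By \eqref{true} and Wald's bound, $Z_n(W)$ reaches $\log M+r$ in mean time at most $(\log M+r+b)/C_M$. Averaging over $r=G$ gives the first term of \eqref{nbar}.

\emph{Tests of $W$.} Let $T$ be the total length of the first $G$ tests of $W$. Suppose $\Ct<\infty$. Every rejected test has a negative sum, so the running sum of $\Lambda$ over all $T$ outputs never exceeds $a+\max\Lambda$. Wald's bound gives
\[
\E[T]\le a/\Ct+K_\rA,\qquad K_\rA=(\max\Lambda)/\Ct .
\]
If $\Ct=\infty$, the first output with $\Lambda=\infty$ causes acceptance, and the same bound holds with $K_\rA=1/P_\rA\{\Lambda=\infty\}$.

\emph{Tests of wrong cells.} Under $P_\rR$,
\[
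\E[e^{\Lambda/2}]=\beta:=\sum_y\sqrt{P_0(y)P_1(y)}<1 .
\]
A test lasts more than $n$ steps only if its sum at step $n$ exceeds $-1$. By Markov's inequality this has probability at most $e^{1/2}\beta^n$. The mean length of such a test is thus at most $2/(1-\beta)$. By \eqref{count}, so is the mean total length of all of them.

Adding the three bounds gives \eqref{nbar} with $K=K_\rA+2/(1-\beta)$.\hfill$\square$

\subsection{Proof of the Asymptotic Bound (Theorem~\ref{t2})}

Take $a=\log N$. Since $C_M=C-O(1/M)$, there is a channel constant $K'$ such that $C\bar N\le\log M+\kappa\log N+K'$ for all large $M$. Choose
\[
M=\Big\lfloor\exp\Big(\frac{C(N-1)}{1-\eps}-\kappa\log N-K'\Big)\Big\rfloor,
\]
so that $\bar N\le(N-1)/(1-\eps)$ for large $N$. Run the procedure with probability $\theta=(1-\eps)N/(N-1)$, which is at most $1$ for $N\ge1/\eps$. Otherwise stop at time zero. The mean number of queries is at most $\theta\bar N\le N$. The success probability is at least $\theta(1-1/N)=1-\eps$. Hence $\delta^*\le1/(2M)$, which gives \eqref{main}.\hfill$\square$

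The endpoints allowed in~\cite{sz} are immediate. At $\eps=1$ we have $\delta^*=0$. At $\eps=0$ the error budget forces $\eps'=0$, so \eqref{sz} is void unless $\Ct=\infty$. In that case the same proof applies with $a=\infty$, $a/\Ct:=0$ and $\theta=1$.

\subsection{Proof of the Converse (Proposition~\ref{p1})}

By Theorem~\ref{t2}, only the upper bound is needed. Take a procedure of resolution $\delta$, with $M=\lfloor1/(3\delta)\rfloor\ge3$, and put $\lambda=\log M$. Let $S=(W-V)/M$, where $W$ and $V$ are independent and uniform on $[M]$ and $[0,1]$. Let $U$ consist of $V$ and the questioner's randomness. Then $W$ can be decoded from $(U,Y^\tau)$ with error at most $\eps$, and each channel input $X_n$ is a function of $(W,U,Y^{n-1})$.

Let $\rho_n$ be the posterior probability of the true $W$ given $(U,Y^n)$, and put
\[
\ell_n=\log\frac{\rho_n}{1-\rho_n},\qquad I_n=\sum_{i\le n}\imath(X_i;Y_i).
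\]
In the spirit of~\cite{bnrt}, we split the run at $\sigma=\min\{\tau,\inf\{n:\ell_n\ge0\}\}$. Write $F=\{\ell_\sigma\ge0\}$.

\subsubsection{After $\sigma$}
Given $W$, $U$ and the past, the increment of $\ell_n$ is the log-likelihood ratio of $P_{X_n}$ against a mixture of $P_0$ and $P_1$. Its absolute value is at most $B=\max|\Lambda|$, its mean is at most $\Ct$, and $e^{-\ell_n}$ is a martingale. Off $F$ we have $\ell_\tau-\ell_\sigma=0=\ell_\tau^+$. On $F$ we have $\ell_\tau-\ell_\sigma\ge\ell_\tau^+-e^{-\ell_\tau}-B$. Optional stopping gives $\E[\mathbf 1_Fe^{-\ell_\tau}]\le1$, and then
\begin{equation}
\Ct\,\E[\tau-\sigma]\ge\E[\ell_\tau^+]-B-1.\label{after}
\end{equation}

\subsubsection{Before $\sigma$}
Since $Q$ is the capacity-achieving output law, $D(P_x\|Q)\le C$ for both $x$. Thus $C\,\E[\sigma]\ge\E[I_\sigma]$. Define $c>0$ by $e^{-c/2}=\max_x\sum_y\sqrt{P_x(y)Q(y)}$. Then $e^{(cn-I_n)/2}$ is a supermartingale. Also $M\rho_ne^{-I_n}=Q^n(Y^n)/P(Y^n|U)$ is a martingale for the filtration of $(U,Y^n)$. Both start at $1$. By Ville's inequality there is $\xi\ge0$ with $\E[\xi]\le3$ such that, for all $n$,
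\[
I_n\ge\max\{\lambda+\log\rho_n,\;cn\}-\xi .
\]
On $F$ we have $\rho_\sigma\ge1/2$, and off $F$ we have $\sigma=\tau$. So $I_\sigma+\xi+\log2$ is at least $\lambda+\log\rho_\tau$, and also at least $\min\{\lambda,c\tau\}$. We use the first bound when decoding is correct and the second when it is not.

\subsubsection{Combining the Bounds}
Let $\phi$ be the posterior probability of the decoded value. Then $\E[\phi]\ge1-\eps$, and $\rho_\tau=\phi$ when decoding is correct. Using \eqref{after} and $\phi\log\phi\ge-1/e$, we obtain $CN\ge\E[\phi\lambda+H]-O(1)$, where
\[
H=(1-\phi)\min\{\lambda,c\tau\}+\kappa\phi\Big(\log\frac\phi{1-\phi}\Big)^+ .
\]
We claim that $H\ge\kappa\phi\log\lambda-O(1)$. This is clear if $\phi<1/\lambda$. Otherwise, $\phi\le e^{B\tau}/M$ forces $\tau\ge\lambda/(2B)$, so $\min\{\lambda,c\tau\}\ge c'\lambda$ for a constant $c'>0$. The claim then follows from $x\ge\kappa\phi\log\frac{x}{\kappa\phi}$ with $x=(1-\phi)c'\lambda$. Therefore
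\[
CN\ge(1-\eps)(\lambda+\kappa\log\lambda)-O(1).
\]
Either $\lambda\le CN/2$ or $\log\lambda\ge\log N-O(1)$. In both cases $\lambda\le\frac{CN}{1-\eps}-\kappa\log N+O(1)$.\hfill$\square$

\subsection{Removing the Link (Proposition~\ref{p2})}

Write $\Theta=LS\bmod1$. For \eqref{priv} it suffices that the law of the eavesdropper's view given $S$ depend only on $\Theta$. Indeed, given $\Theta$ and the view, $S$ is then uniform on $L$ points spaced $1/L$ apart. A half-open interval of length $(2k-1)/L$ contains at most $2k-1$ of them. The omitted endpoint equals $S$ with probability zero, because the view takes countably many values once the questioner's randomness is fixed.

\subsubsection{Case (i)}
We adapt the two-phase search of~\cite{ksj}. Let $\gamma=\min\{q,1-q\}$. First pose $\lceil\sqrt n\rceil$ queries, the $j$th asking whether $\Theta$ lies within $q/2$ of an independent uniform point $U_j$ of the circle $\mathbb R/\mathbb Z$. Each has size $q$. Pick $y$ with $\alpha=P^{h(q)}_{Y|X}(y|1)-P^{h(q)}_{Y|X}(y|0)>0$. Then
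\[
\E\big[\mathbf 1\{Y_j=y\}e^{2\pi\mathrm iU_j}\,\big|\,S\big]=\frac{\alpha\sin\pi q}{\pi}\,e^{2\pi\mathrm i\Theta}.
\]
By Chebyshev's inequality, the phase of the empirical mean determines an arc of length $\gamma$ that contains $\Theta$ with probability $1-o(1)$, uniformly in $S$ and $L$. Let $\mathcal B$ be the set of $s$ with $Ls\bmod1$ in this arc, so that $|\mathcal B|=\gamma$.

Fix $R$ strictly between $C$ and the capacity of $P^{h(q)}_{Y|X}$. By Shannon's channel coding theorem, this channel has block codes of length $n$ with $\lceil e^{nR}\rceil$ words and vanishing maximal error. Divide $[0,1]$ into that many equal cells and give each a word. The $i$th further query is the part of $\mathcal B$ in the cells whose $i$th bit is $1$, padded to size $q$ with points outside $\mathcal B$. Padding is possible because $\gamma\le q\le1-\gamma$. If $S\in\mathcal B$, the oracle sends the word of its cell.

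The total error is $o(1)$, and the law of the queries depends only on $\Theta$. Stopping at time zero with probability $\eps-o(1)$ gives $-\log\delta^*\ge(R-o(1))N/(1-\eps)$. For large $N$ this exceeds $CN/(1-\eps)$, which implies both \eqref{main} and \eqref{sz}.

\subsubsection{Case (ii)}
Let $l=\lceil\log_2L\rceil$ and $a=\log N$. Take $M=2^{l+d}$ with $\log M=\frac{CN}{1-\eps}-\kappa\log N-O(1)$. The bound on $L$ and $\kappa\le1/2$ give $2^d\ge N$ for large $N$. Use $L2^d\ge M/2$ equal cells, labelled by $w=(j,u)\in\mathbb F_2^l\times\mathbb F_2^d$. Here $j$ names an interval of length $1/L$ and $u$ a place within it. Keep scores for all $M$ labels, including the unused ones.

For each query, draw a fair bit $t$ and a uniform $v=(v_1,v_2)\in\mathbb F_2^l\times\mathbb F_2^d$ with $v_2\ne0$. Query the cells with $x(w):=\langle v,w\rangle+t=1$. This set has size exactly $1/2$. Add $\imath(x(w);Y)+\log(1-2^{-d})$ to the score of $w$. For $w\ne W$, the law of $(x(W),x(w))$ is at most $(1-2^{-d})^{-1}$ times the uniform law. So $\E[e^{Z_1(w)}]\le1$ still holds, and the true score has drift $C-O(1/N)$.

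To test $(j,u)$, repeat the query made of all $L$ cells in place $u$. Its size is $2^{-d}\le1/2$, and by symmetry we may take $x_\rA=1$. Run simultaneous tests in order of $u$. Appendix~A now applies, except that wrong labels in the same place as $W$ are tested as if they were correct. As in \eqref{count}, they trigger at most $2^l/M\le1/N$ tests on average, each of mean length $O(\log N)$. The error is thus at most $2/N$, and the mean length is at most $(\log M+\kappa\log N)/C+O(1)$. The argument of Appendix~B, with $N-2$ in place of $N-1$, gives \eqref{main}.

It remains to check privacy. Two targets with the same $\Theta$ have labels $W$ and $W+z$, where $z=(z_1,0)$. Couple their runs with the same $(v,t)$ and the same test outputs. In the second run, replace the response $Y$ to a random query by $\bar Y$ whenever $\langle v,z\rangle=1$. By symmetry this run has the correct law, and its score for $w+z$ always equals the first run's score for $w$. The two runs therefore pose the same queries and stop at the same time.\hfill$\square$

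\end{document}
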